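# Regret Based Dynamics Without Fading Memory or Inertia: Convergence in Almost Every Game with a Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marden, Arslan and Shamma proved that regret based dynamics with fading memory and inertia converge to a pure Nash equilibrium in weakly acyclic games without payoff ties. They conjectured a similar result for no-regret algorithms that have neither feature. We study this question for rules in which a player's mixed strategy is a continuous, time dependent function of the player's undiscounted regret vector alone. We show that there are player specific no-regret rules of this kind under which play almost surely stops at a pure Nash equilibrium in Lebesgue almost every finite game that has one, and in every weakly acyclic game with rational utilities and no ties. If each player draws a rule at random once, before play begins, then play stops in *every* weakly acyclic game without ties, and expected regret has the optimal order $\sqrt t$ against arbitrary opponents. This initial draw is necessary. No fixed choice of continuous no-regret rules succeeds in all such games, even with arbitrary inertia. The positive results are existence theorems and give no useful bound on the time to convergence.

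**Keywords:** Game theory; No-regret learning; Weakly acyclic games; Uncoupled dynamics

## 1. INTRODUCTION

A regret based algorithm keeps one number per action: the total gain that the action would have produced over the player's actual choices. Regret matching and its relatives [6, 7] use these numbers to make positive average regret vanish against any opponents. When all players do so, the empirical distribution of play approaches the set of coarse correlated equilibria. Play itself may never settle.

Marden, Arslan and Shamma [10] obtained convergence to a pure Nash equilibrium in weakly acyclic games by discounting old regrets and adding inertia. With a fixed discount factor, however, the no-regret guarantee is lost. They asked whether no-regret algorithms converge in these games, and conjectured that both modifications can be removed.

Later work has concentrated on particular algorithms in potential games. With expected payoffs as feedback, Anagnostides et al. [1] showed that a clipped version of regret matching reaches approximate equilibria. Lin et al. [9] showed that regret matching converges with alternating updates and can fail with simultaneous ones. They also gave a common payoff game with ties in which regret matching on realized actions misses the pure equilibria.

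Procedures that cover wider classes of games store other information. Examples use recent action profiles [8], regrets over a test period [5], moods and benchmarks [13], or the state of a search [2]. Such a procedure can be given a no-regret guarantee by running a regret monitor alongside it. Last-iterate convergence with action counts as the only state is studied in [14]. None of this decides what can be done with the regret vector alone.

The difficulty is that undiscounted regrets hide the present. An action needed for equilibrium may have accumulated a deficit proportional to the elapsed time. Its owner must return to it without knowing whether its regret is currently rising or falling. Yet a player already at equilibrium sees similar deficits and must eventually leave those actions alone.

We prove three results.

1. One probability distribution over regret based rules gives $O(\sqrt t)$ expected regret. It also makes play stop at a pure equilibrium in every weakly acyclic game without ties, and in almost every game that has a pure equilibrium (Theorem 4.1).
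2. Fixed rules, one per player, achieve this convergence in almost every game with a pure equilibrium and in every rational weakly acyclic game without ties (Theorem 4.2).
3. No fixed continuous no-regret rules achieve it in all weakly acyclic games without ties (Theorem 5.1).

For continuous time dependent rules, this decides the conjecture of [10] read as a question of existence. To our knowledge, no earlier no-regret rule with the regret vector and the time as its only state was known to converge in classes this large.

The construction builds on several earlier ideas. Playing an action leaves its own regret unchanged, which is the observation behind Claim A.1 of [10]. Random search that ends at an equilibrium appears in [5, 8], and search that spreads through payoff interdependence appears in [13]. Randomness drawn once and then reused appears in [11]. The contrast between "almost every" and "every" resembles Cover's test for the rationality of a mean [4].

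Section 2 fixes the model, and Section 3 shows how regret matching gets trapped. Section 4 presents the new dynamics, Section 5 the impossibility theorem, and Section 6 our conclusions. The proofs are in the Appendix.

### Notation

- $I\{\cdot\}$ is the indicator function, and $\mathbf 1$ is the vector of ones.
- $\Delta(m)$ is the set of probability vectors in $\mathbf R^m$.
- $[x]^+$ is the componentwise positive part of $x$.
- $\langle x\rangle$ is the distance from $x\in\mathbf R$ to the nearest integer.

## 2. SETUP

### 2.1 Finite Strategic-Form Games

There are players $\mathcal P_1,\dots,\mathcal P_n$. Player $\mathcal P_i$ has a finite set $Y_i$ of at least two actions and a utility $U_i:Y\to\mathbf R$, where $Y=\prod_iY_i$. The gain from switching to $a\in Y_i$ at the profile $y$ is
$$r_i^a(y):=U_i(a,y_{-i})-U_i(y).$$
A profile is a *pure Nash equilibrium* if none of its gains is positive. The game has *no ties* if $r_i^a(y)\ne0$ whenever $a\ne y_i$. This is Assumption 4.2 of [10].

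"Almost every game" refers to Lebesgue measure on the utilities, for each choice of the numbers of players and actions.

### 2.2 Weakly Acyclic Games

A *better reply path* is a sequence of profiles in which each step changes one player's action and strictly benefits that player. A game is *weakly acyclic* if such a path leads from every profile to a pure Nash equilibrium. Potential games are examples.

### 2.3 Admissible Games

Our results cover a larger class. A set $D$ of players and a profile $y$ define the *block*
$$Z=\{z\in Y: z_i=y_i\text{ for all }i\notin D\}.$$
The block is *insulated* if, for every $i\notin D$ and every $a\ne y_i$, the function $r_i^a$ is constant and negative on $Z$. The players outside $D$ are then satisfied, and their regrets reveal nothing about the players in $D$. The block $Y$, obtained when $D$ contains everyone, is always insulated.

A game is *admissible* if it has no ties and every insulated block contains a pure Nash equilibrium.

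**PROPOSITION 2.1.** *Every weakly acyclic game without ties is admissible. Almost every game that has a pure Nash equilibrium is admissible.*

PROOF. A better reply path cannot leave an insulated block, which proves the first statement.

In almost every game, each map $y_{-i}\mapsto U_i(a,y_{-i})-U_i(b,y_{-i})$ with $a\neq b$ is injective and never zero. In an insulated block, $D$ must then be empty or contain everyone. In the first case the block is a single equilibrium. In the second it is $Y$. □

### 2.4 Repeated Games

At steps $t=0,1,\dots$, the players independently draw actions $y_i(t)$ from mixed strategies $p_i(t)$. The *regret vector* $R_i(t)$ has entries
$$R_i^a(t):=\sum_{\tau<t}r_i^a(y(\tau)),\qquad a\in Y_i.$$

A *regret based rule* for $m$ actions is a sequence of continuous maps $F_t:\mathbf R^m\to\Delta(m)$, used as
$$p_i(t)=F_t(R_i(t)).\tag{1}$$
Since $F_t$ may depend on $t$, one could equally use average regrets. All past steps have equal weight in (1), and the previous action is not an input.

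A *protocol* assigns a rule to each player index $i\geq1$ and each $m\ge2$. It does not depend on the number of players or on the utilities. A *seeded rule* is, for each $m$, a probability distribution over rules. Each player samples it once, independently, before play.

A rule is *no-regret* if
$$\limsup_{t\to\infty}\ \max_aR_i^a(t)/t\le0\quad\text{almost surely}$$
in every game, against all history dependent strategies of the other players.

Play *stops at a pure Nash equilibrium* if there is such an equilibrium $y^*$ with $y(t)=y^*$ for all large $t$.

## 3. REGRET MATCHING

Regret matching [6] takes $p_i(t)$ proportional to $[R_i(t)]^+$, and uniform when that vector is zero. Consider the game in Figure 1, where three players each choose from $\{0,1\}$ and $c>0$.

| | $y_2=y_3$ | $y_2\ne y_3$ |
|---|---|---|
| $y_1=0$ | $0,\ 1,\ -1$ | $0,\ 0,\ 0$ |
| $y_1=1$ | $1,\ 1,\ 1$ | $-c,\ 0,\ 0$ |

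**Figure 1: A weakly acyclic game without ties.**

The pure equilibria are the profiles with $y_1=1$ and $y_2=y_3$. One is reached from any profile by letting $\mathcal P_2$ match $\mathcal P_3$ and then letting $\mathcal P_1$ choose $1$.

With probability $1/4$, step $0$ has $y_1=1$ and $y_2\ne y_3$. Players $\mathcal P_2$ and $\mathcal P_3$ then both switch, so step $1$ is also a mismatch. Counting from step $1$, player $\mathcal P_1$ chooses $0$ as long as the ratio of matches to mismatches is at most $c$.

Suppose $\mathcal P_1$ is held at $0$ from step $1$ onward. Since $\mathcal P_3$ has no regret, the upper limiting frequency of matches is at most $1/2$. The supremum of the ratio is therefore almost surely finite, and its law does not depend on $c$. Hence, for large $c$, regret matching never visits a pure equilibrium with positive probability.

In this trap $R_1^0$ is constant and $R_1^1$ tends to $-\infty$, just as if action $0$ were dominant. A successful rule must tell the two situations apart.

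## 4. REGRET BASED DYNAMICS WITHOUT FADING MEMORY OR INERTIA

Our rule applies regret matching to regrets above a tolerance of order $\sqrt t$. The work lies in what it does below the tolerance. We describe one player and omit the index $i$.

Let $T_k=2^{k!}$. For $k\ge2$, *epoch* $k$ consists of the steps $T_k\le t<T_{k+1}$. Within epoch $k$ write $T=T_k$ and $N=T_{k-1}$, so that $T=N^k$.

The *seed* contains the following objects for each epoch, all independent.

- A *scale* $s_k\in\{2,3,\dots\}$ with $\Pr(s_k=j)=2^{1-j}$. Put $h=N^{s_k}$.
- A *phase* $\theta_k$, uniform on $[0,1]$.
- A *script*, consisting of a finite list $(b_1,j_1),\dots,(b_L,j_L)$ of actions and positive integers, and a final action $b_*$. Its distribution is the same in every epoch and gives every script positive probability.

The script schedules $b_1$ for the first $N^{j_1}h$ steps of the epoch, then $b_2$ for $N^{j_2}h$ steps, and so on. It schedules $b_*$ for the remainder. A script that is too long is cut off when the epoch ends.

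Let $b$ be the action scheduled at step $t$, let $R=R(t)$, and put $\chi(x)=\min\{1,[2-|x|]^+\}$. For $a\ne b$ define
$$\varphi^a=\frac{T}{N^2h}\cdot\frac{R^b-R^a}{t}-\theta_k,\tag{2}$$
$$w^a=\chi(R^a/h)\,\big(1-\chi(R^b/h)\big)\,\big(1-\chi(N\langle\varphi^a\rangle)\big).$$
Set $w^b=[1-\sum_{a\ne b}w^a]^+$ and $q=w/\|w\|_1$. Note that $\|w\|_1\ge1$.

The tolerance in epoch $k$ is $B(t)=\sum_{j=2}^ks_j\sqrt{T_j}$. Before epoch $2$, let $B(t)=0$ and let $q$ be uniform. With $X(t)=[R(t)-B(t)\mathbf 1]^+$, the player uses
$$p(t)=\frac{X(t)}{\max\{1,\|X(t)\|_1\}}+\big[1-\|X(t)\|_1\big]^+q.\tag{3}$$
For each value of the seed, (3) is a continuous rule of the form (1).

When no regret exceeds $B(t)$, the rule has three properties.

- **(P1)** If $|R^b|\le h$, the player chooses $b$.
- **(P2)** An action $a\ne b$ is not chosen if $|R^a|\ge2h$ or if $\langle\varphi^a\rangle\le1/N$.
- **(P3)** An action $a\ne b$ is chosen with certainty if $|R^a|\le h$, every other regret has absolute value at least $2h$, and $\langle\varphi^a\rangle\ge2/N$.

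Property (P3) holds a player at an equilibrium action, whose regret stays bounded. The hold is released when a difference of average regrets enters a sparse periodic set. At an equilibrium these averages barely move, so they are likely to miss the set for the whole epoch. When the current gain differs from its historical average, the average moves and must cross the set. The rule thus responds to change without storing an earlier value for comparison.

**THEOREM 4.1.** *The seeded rule (3) has the following properties.*

1. *It is no-regret. Against arbitrary opponents, $\mathbf E[\max_aR_i^a(t)]^+\le C\sqrt t$, where $C$ depends only on $|Y_i|$ and the range of $U_i$.*
2. *If all players use it in an admissible game, play almost surely stops at a pure Nash equilibrium. This includes every weakly acyclic game without ties.*

The seed carries no information about the game or the history. It can also be fixed in advance, at the cost of a null set of games.

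**THEOREM 4.2.** *There is a protocol of no-regret rules of the form (1), with expected regret $O(\sqrt t\log\log t)$, under which play almost surely stops at a pure Nash equilibrium*

1. *in almost every game that has a pure Nash equilibrium, and*
2. *in every admissible game with rational utilities, and hence in every rational weakly acyclic game without ties.*

Appendix A proves both theorems.

## 5. LIMITS OF REGRET BASED DYNAMICS

Theorem 4.2 leaves out a null set of weakly acyclic games. Some exceptions are unavoidable, even if inertia is restored. A *rule with arbitrary inertia* has the form
$$p_i(t)=F_t\big(R_i(t);\,y_i(0),\dots,y_i(t-1)\big),\tag{4}$$
where $F_t$ is continuous in the regret vector.

**THEOREM 5.1.** *For every protocol of no-regret rules of the form (4), there is a weakly acyclic game without ties in which, with positive probability, play does not stop at a pure Nash equilibrium.*

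The proof is in Appendix B. It requires no monotonicity, no preference for actions with positive regret, and no uniform modulus of continuity. In particular, almost every realization of the seed in (3) fails in some weakly acyclic game. Theorem 4.1 holds because the games in which it fails vary with the seed.

Even with seeds, admissibility cannot be weakened to the mere existence of a pure equilibrium. Let two players play a $2\times2$ coordination game that nobody else affects. If their play stops, one of its two pure equilibria, say $z$, is the limit with positive probability. Add two players who play matching pennies when the first pair is at $z$, and who have dominant actions otherwise. The enlarged game has a pure equilibrium and no ties, but the first pair behaves exactly as before.

## 6. CONCLUSIONS

The undiscounted regret vector and a clock are enough both to guarantee no regret and to stop at a pure Nash equilibrium in almost every game that has one. With one private random draw per player, all weakly acyclic games without ties are covered. Without that draw, no continuous no-regret protocol covers them all.

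The rule (3) is designed to establish what is possible, and its epochs are far too long for applications. We leave open how fast a rule of the form (1) can converge, and whether such rules can reach mixed equilibria in general games.

## APPENDIX

## A. PROOF OF THEOREMS 4.1 AND 4.2

We begin with the regret bound, which follows Blackwell's argument [3].

**CLAIM A.1.** *Part 1 of Theorem 4.1 holds. Moreover, any fixed seed with $s_k\le k$ for all large $k$ gives a no-regret rule with expected regret $O(\sqrt t\log\log t)$.*

PROOF. Fix the seed. Let $m=|Y_i|$, let $G$ bound the absolute values of the gains, and put $r=R(t+1)-R(t)$. Since $B$ is nondecreasing,
$$\|X(t+1)\|_2^2\le\|X(t)\|_2^2+2X(t)\cdot r+mG^2.$$
If $\|X(t)\|_1\ge1$, then $p(t)$ is proportional to $X(t)$, so $X(t)\cdot r$ has conditional mean zero. Otherwise $|X(t)\cdot r|\le G$. Therefore
$$\mathbf E\|X(t)\|_2^2\le(2G+mG^2)t,\qquad \max_aR^a(t)\le B(t)+\|X(t)\|_2.$$

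Averaging over seeds gives $\mathbf EB(t)=3\sum_{j=2}^k\sqrt{T_j}\le6\sqrt t$. Almost every seed has $s_k\le k$ for all large $k$, and then $B(t)=O(\sqrt t\log\log t)$. This proves both bounds in expectation.

By Chebyshev's inequality and the Borel–Cantelli lemma, $X(j^2)/j^2\to0$ almost surely. Regrets change by $O(j)$ between steps $j^2$ and $(j+1)^2$, which gives the no-regret property. □

Now fix an admissible game. Let
$$G:=\max_{i,a,y}|r_i^a(y)|,\qquad K:=\sum_i|Y_i|,$$
and let $4\delta$ be the least distance between distinct values among the numbers $r_i^a(y)$. Zero is one of these values, so every nonzero gain has absolute value at least $4\delta$.

Let $\mathcal F_k$ be generated by the play before $T_k$ and by the parts of the seeds that belong to earlier epochs. The parts belonging to epoch $k$ are independent of $\mathcal F_k$. Let $S_k\in\mathcal F_k$ be the event that a single pure Nash equilibrium is played at every step of $[2T_{k-1},T_k)$.

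**CLAIM A.2.** *There is a summable sequence $\epsilon_k$ such that, on $S_k$, the same equilibrium is played throughout epoch $k$ with conditional probability at least $1-\epsilon_k$ given $\mathcal F_k$.*

PROOF. Let $k$ be large and let $y^*$ be the equilibrium. As long as play remains at $y^*$,
$$|R_i^a(t)-t\,r_i^a(y^*)|\le4GN.\tag{5}$$
Suppose every player's seed satisfies $s_k\le k/2$ and
$$\Big\langle \frac{T}{N^2h}\,r_i^b(y^*)-\theta_k\Big\rangle\ge\frac3N\quad\text{for all }b\in Y_i.\tag{6}$$
This fails with probability at most $\epsilon_k=n2^{2-k/2}+6K/N$, which is summable.

We have $N^2\le h\le\sqrt T$. By (5), no regret exceeds the tolerance, the regret for $y_i^*$ lies in $[-h,h]$, and all other regrets are at most $-2h$.

If $y_i^*$ is scheduled, it is chosen by (P1). If $b\ne y_i^*$ is scheduled, then $\varphi^{y_i^*}$ differs from the number inside the brackets in (6) by at most $8G/(Nh)\le1/N$. So $y_i^*$ is chosen by (P3). Induction on $t$ proves the claim. □

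The next claim shows that a player whose current gain differs from its historical average cannot be held for long.

**CLAIM A.3.** *Let $k$ be large. Consider an interval of steps in $[T,2T)$ during which $\mathcal P_i$ has scheduled action $b$ and the others play a fixed $z_{-i}$. Let $a\ne b$ and put*
$$d=U_i(b,z_{-i})-U_i(a,z_{-i}),\qquad x(t)=\frac{R_i^b(t)-R_i^a(t)}{t}.$$
*Assume that throughout the interval*

1. *no regret of $\mathcal P_i$ exceeds the tolerance,*
2. *$|R_i^{a'}(t)|\ge2h$ for all $a'\notin\{a,b\}$, and*
3. *$|d-x(t)|\ge\delta$.*

*Then $\mathcal P_i$ chooses only $a$ or $b$, and chooses $a$ at most $C_0N^2h$ times, where $C_0=4/\delta+2$.*

PROOF. By (P2), only $a$ and $b$ can be chosen, and choosing $a$ requires $|R_i^a|<2h$. The regret $R_i^a$ is unchanged when $a$ is chosen and changes by $-d$ when $b$ is chosen. It is therefore monotone, and the steps with $|R_i^a|<2h$ form an interval $J$.

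Whichever action is chosen,
$$x(t+1)-x(t)=\frac{d-x(t)}{t+1},$$
and $d-x(t)$ keeps its sign. Since $|d|\le G$ and $|x(t)|\le G$, equation (2) shows that $\varphi^a$ moves monotonically, with increments of size between $\delta/(2N^2h)$ and $2G/(N^2h)$.

Suppose $J$ has more than $C_0N^2h$ steps. Then $\varphi^a$ moves by at least $2$ during $J$, so it crosses a whole interval of radius $1/N$ centered at an integer. It spends at least $Nh/G-1$ consecutive steps there, and (P2) forces $b$ at each of them. Thus $R_i^a$ moves within $J$ by at least $4\delta(Nh/G-2)>4h$, a contradiction. □

**CLAIM A.4.** *For every integer $\beta\ge1$ there is $c_\beta>0$ such that, for all large $k$,*
$$\Pr(S_{k+1}\mid\mathcal F_k)\ge c_\beta\quad\text{whenever}\quad\max_{i,a}R_i^a(T_k)\le\beta\sqrt{T_k}.$$

PROOF. Given the regrets at time $T$, we specify a common scale and one script per player that force $S_{k+1}$ for all values of the phases. These choices come from a finite set that depends only on the game and $\beta$. Their probability is therefore bounded below, as required. Implied constants may depend on the game and $\beta$.

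*The scale.* Consider the $K+1$ values
$$s=\beta+1+j(n+5),\qquad j=0,\dots,K.$$
The open intervals $(N^s,N^{s+n+5})$ are disjoint, so one of them contains none of the $K$ numbers $|R_i^a(T)|$. Give every player this scale. Each regret is then either *small*, with absolute value at most $h$, or *large*, with absolute value at least $N^{n+5}h$.

Stages 1–3 below last $O(N^{n+4}h)$ steps in total. This is $o(\sqrt T)$, because $s$ is bounded and $T=N^k$. During these stages all regrets remain at most $\beta\sqrt T+o(\sqrt T)$. They are thus below the tolerance, which is at least $(\beta+1)\sqrt T$.

*Stage 1: Leaving at most one small regret per player.* Let $D$ be the set of players with no small regret. Choose $y^0$ so that $R_i^{y_i^0}(T)$ is small for every $i\notin D$, and schedule $y^0$ for $N^{n+4}h$ steps.

The players in $D$ comply by (P2). The others comply by (P1), since the regret for the chosen action does not move. Every other regret moves at a constant rate of size between $4\delta$ and $G$. At the end of the stage, the following condition holds with $j=n+4$.

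> **(H$_j$)** For $i\notin D$ we have $|R_i^{y_i^0}|\le h$. Every remaining regret of every player has absolute value at least $\delta N^jh$.

*Stage 2: Enlarging $D$.* Suppose (H$_j$) holds with $j\ge5$, and the block $Z$ defined by $D$ and $y^0$ is not insulated. Then there are $i\notin D$ and $b\ne a:=y_i^0$ such that $r_i^b$ is positive somewhere on $Z$ or takes two values on $Z$.

Put $x(t)=(R_i^b(t)-R_i^a(t))/t$. We claim that some $z\in Z$ satisfies
$$|r_i^b(z)-x(T)|\ge2\delta.$$
In the first case this holds because $x(T)\le(\beta\sqrt T+h)/T\le2\delta$. In the second it holds because the two values differ by at least $4\delta$. Since $x$ changes by $o(1)$ during Stages 1–3, we have $|r_i^b(z)-x(t)|\ge\delta$ throughout them.

Schedule $(b,z_{-i})$ for $N^{j-1}h$ steps. Regrets of absolute value at least $\delta N^jh$ keep absolute value at least $\delta N^{j-1}h\geq 2h$. Hence the players other than $\mathcal P_i$ comply, by (P1) or (P2). Claim A.3 applies to $\mathcal P_i$, and at the end
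$$|R_i^a|\ge4\delta(N^{j-1}h-C_0N^2h)-h\ge\delta N^{j-1}h.$$
So (H$_{j-1}$) holds once $i$ is added to $D$.

After at most $n$ repetitions, the block $Z$ is insulated and (H$_4$) holds. By admissibility, $Z$ contains a pure Nash equilibrium $y^*$. From now on, each $i\notin D$ is scheduled to play $y_i^0=y_i^*$, and does so by (P1) as long as the tolerance is not exceeded.

*Stage 3: Separating the zero crossings.* Let $E$ be the set of pairs $e=(i,a)$ with $i\in D$ and $a\ne y_i^*$. Write $R_e=R_i^a$ and $r_e=r_i^a$, and put
$$\gamma_e=-r_e(y^*)\ge4\delta,\qquad\tau_e=R_e/\gamma_e.$$
If $y^*$ were played from now on, a positive regret $R_e$ would cross zero after about $\tau_e$ steps, and its owner might then be held at $a$. We arrange for these crossings to be far apart.

For $e=(i,a)$ let $z^e=(a,y^*_{-i})\in Z$. Playing each $z^e$ for $\ell_eN^3h$ steps changes $\tau_e-\tau_f$ by $N^3h\,\lambda_{ef}(\ell)$, where $\lambda_{ef}$ is a linear form. For $e\ne f$ this form is nonzero, because $r_e(z^e)=0$ while the absence of ties gives $r_f(z^e)\ne0$.

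Fix a vector $\ell$ of positive integers with $|\lambda_{ef}(\ell)|\ge2$ for all $e\ne f$. It can be chosen to depend only on the game, $D$ and $y^*$. Consider the multiples $\mu\ell$ with $\mu=0,\dots,K^2$. For each pair $e\ne f$, at most one multiple leaves $|\tau_e-\tau_f|<N^3h$. Some multiple therefore gives
$$|\tau_e-\tau_f|\ge N^3h\quad\text{for all }e\ne f.\tag{7}$$
Schedule that multiple, using repeated script entries of length $N^3h$. This takes $O(N^3h)$ steps, so the players in $D$ comply by (H$_4$) and (P2).

*Stage 4: Playing the equilibrium.* Let $t_1$ be the current step, and fix the $\tau_e$ at their current values. Schedule $y^*$ for the rest of the epoch. Call a step $t\geq t_1$ a *deviation* if $y(t)\ne y^*$, and put $Q=KC_0N^2h$.

Consider the steps of this stage that are preceded by at most $Q$ deviations. No regret increases when $y^*$ is played, so at these steps all regrets are at most $(\beta+1)\sqrt T$ and the tolerance is not exceeded. Also,
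$$\big|R_e(t)-\gamma_e(\tau_e-(t-t_1))\big|\le2GQ.$$
Thus $|R_e(t)|<2h$ is possible only in the window
$$W_e=\Big\{t:\ |t-t_1-\tau_e|\le\frac{2h+2GQ}{4\delta}\Big\}.$$
The windows have length $O(N^2h)$, so they are disjoint by (7). They end before $2T$, because $t_1-T=o(\sqrt T)$ and $\tau_e\le(\beta+1)\sqrt T/(4\delta)$.

Outside the windows, everyone plays $y^*$. Within $W_e$, where $e=(i,a)$, only $\mathcal P_i$ can deviate. There we apply Claim A.3 with $b=y_i^*$. Its third hypothesis holds because
$$d=\gamma_e\ge4\delta,\qquad x(t)\le\frac{(\beta+1)\sqrt T+O(N^2h)}{T}\le\delta.$$
Each window therefore contributes at most $C_0N^2h$ deviations, for a total of at most $Q$.

If the number of deviations ever exceeded $Q$, the step at which it first did so would be among those considered, contradicting this count. The analysis thus covers the rest of the epoch, and $y(t)=y^*$ on $[2T_k,T_{k+1})$. □

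**FINAL STEP: Almost sure convergence.**

By Claim A.1 and Fatou's lemma,
$$\liminf_{k\to\infty}\ \frac{[\max_{i,a}R_i^a(T_k)]^+}{\sqrt{T_k}}<\infty\quad\text{almost surely}.$$
So, almost surely, the hypothesis of Claim A.4 holds infinitely often for some integer $\beta$. It follows that $\sum_k\Pr(S_{k+1}\mid\mathcal F_k)=\infty$ almost surely.

Lévy's conditional Borel–Cantelli lemma [12, Theorem 12.15] states that adapted events occur infinitely often, almost surely, on the set where this sum of conditional probabilities diverges. Hence $S_k$ occurs infinitely often.

By Claim A.2, almost surely there are only finitely many $k$ for which $S_k$ occurs and play leaves the equilibrium during epoch $k$. After any later occurrence of $S_k$, play never leaves the equilibrium. Theorem 4.1 follows. □

**PROOF OF THEOREM 4.2.** Draw independent seeds $\xi_{i,m}$ for all $i\ge1$ and $m\ge2$. Each realization $\xi$ defines a protocol. Let $\pi(U,\xi)$ be the probability that this protocol stops at a pure equilibrium in the game with utilities $U$. This function is jointly measurable, since the probability of each finite history is.

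By Theorem 4.1, for each admissible $U$ we have $\pi(U,\xi)=1$ for almost every $\xi$. There are countably many rational games, and countably many choices of the numbers of players and actions. Fubini's theorem therefore shows that almost every $\xi$ has $\pi(U,\xi)=1$ for all rational admissible $U$ and for almost all admissible $U$. Choose such a $\xi$ whose seeds all satisfy the condition in Claim A.1, and apply Proposition 2.1. □

## B. PROOF OF THEOREM 5.1

Suppose that a no-regret protocol of the form (4) stops almost surely at a pure equilibrium in every weakly acyclic game without ties. In the games below, a player whose index is not otherwise used has actions $\{0,1\}$ and utility $y_i$, and affects nobody else.

A *gate* is a pair of players $\mathcal P_j,\mathcal P_{j'}$ with actions $\{0,1\}$ and utilities $\eta y_j$ and $-\eta y_{j'}$, where $\eta>0$. It is *open* when their actions differ and *closed* otherwise. It is open when both use their dominant actions, and its behavior is independent of all other players.

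**CLAIM B.1.** *For every $t_0$, there is a gate that is closed at all steps $t<t_0$ with positive probability. Its indices can be chosen outside any given finite set.*

PROOF. For each available index, choose a sequence in $\{0,1\}^{t_0}$ that has positive probability when that player's regrets are identically zero. Two indices receive the same sequence. By continuity, it keeps positive probability for both when $\eta$ is small. □

Player $\mathcal P_1$ will have actions $\{0,1\}$ and utility $y_1g(y_{-1})$. If $g\equiv1$, the no-regret property forces this player to choose $1$ at some step. So some finite action sequence $\sigma$ containing a $1$ has positive probability. By continuity, the same holds when $g\equiv u$, for all $u$ in an open interval $J\subset(0,\infty)$.

Take a gate from Claim B.1, with $t_0$ the length of $\sigma$. For $(u,c)\in J\times(1,2)$, let $\mathcal A(u,c)$ be the game in which
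$$g=u\ \text{ if the gate is closed},\qquad g=-c\ \text{ if it is open}.$$
This game is weakly acyclic and has no ties. At its only pure equilibrium, the gate is open and $y_1=0$.

Let $\Omega$ be the set of infinite action sequences for $\mathcal P_1$ and the gate that satisfy three conditions:

- the sequence begins with $\mathcal P_1$ playing $\sigma$ while the gate is closed;
- it is eventually constant at the equilibrium;
- the gate's part has positive probability.

The set $\Omega$ is countable and does not depend on $(u,c)$. Along $\omega\in\Omega$, the regret vector of $\mathcal P_1$ at step $t$ is a linear function $L_t(u,c)$. Let $\psi_t(u,c)\in[0,\infty]$ be minus the logarithm of the probability that (4) assigns to the action $\omega_1(t)$, given this regret vector and the earlier actions in $\omega_1$.

**CLAIM B.2.** *There are $\omega\in\Omega$, an open disk $V\subset J\times(1,2)$ and $M<\infty$ such that $\sum_t\psi_t\le M$ on $V$.*

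PROOF. In each game $\mathcal A(u,c)$, the required beginning has positive probability and play stops almost surely. Some $\omega\in\Omega$ therefore has positive probability, and for it $\sum_t\psi_t(u,c)<\infty$.

Each $\psi_t$ is continuous as a map into $[0,\infty]$, so the sets $\{\sum_t\psi_t\le M\}$ are relatively closed. As $\omega$ and the integer $M$ vary, these countably many sets cover $J\times(1,2)$. By the Baire category theorem, one of them contains a disk. □

Fix these $\omega$, $V$ and $M$. Along $\omega$, let $j_1$ count the steps with $y_1=1$ and the gate closed, $j_2$ those with $y_1=1$ and the gate open, and $j_3$ those with $y_1=0$ and the gate closed. All three are finite, and $j_1\ge1$. For large $t$, the vector $(R_1^0,R_1^1)$ equals
$$L_t(u,c)=\big(-j_1u+j_2c,\ \ j_3u-(t-j_1-j_2-j_3)c\big).$$
Put $v=(j_2,j_1)$. There is $t_1\geq1$ such that, for all $t\ge t_1$, the sequence $\omega$ is at the equilibrium and
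$$L_t(v)=(0,-\kappa_t),\qquad\kappa_t\ge t/2.\tag{8}$$
Choose a disk $V'$ and $\varepsilon>0$ such that $V'-\alpha v\subset V$ for all $0\le\alpha\le6\varepsilon$.

**FINAL STEP: A game in which $\mathcal P_1$ stops at the wrong action.**

Add a seeker $\mathcal P_S$ and a hider $\mathcal P_H$, each with actions $\{1,\dots,m\}$, where $m>\max\{2,2/\varepsilon\}$. Their utilities are
$$U_S=I\{y_S=y_H\}+\frac{y_S}{m^2},\qquad U_H=(2y_1-1)I\{y_S=y_H\}+\frac{y_H}{m^2}.$$
In the *forced process*, $\mathcal P_1$ is made to follow $\omega_1$ while everyone else follows the protocol. Let $Z(t)$ count the steps before $t$ with $y_S=y_H$.

Some action has been chosen by the seeker at most $t/m$ times. Since $y_1$ is eventually $0$, the hider's regret for that action is at least $Z(t)-2t/m-O(1)$. The no-regret property gives $\limsup Z(t)/t\le2/m<\varepsilon$ almost surely. So there is $t_2\ge t_1$ such that, with positive probability,
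$$Z(t)\le\varepsilon t\quad\text{for all }t\ge t_2.\tag{9}$$

Add a second gate that is closed before $t_2$ with positive probability. Let $\mathcal B(u,c)$ be the resulting game, with $g$ as in $\mathcal A(u,c)$ except that $g=3-c>0$ when both gates are open and $y_S=y_H$.

This game has no ties and is weakly acyclic. Indeed, the players with dominant actions can adopt them, the seeker can then match the hider, and $\mathcal P_1$ can then choose $1$. The resulting profile is an equilibrium. Every pure equilibrium has both gates open and $y_S=y_H$, and hence has $y_1=1$.

In the forced process, let $\mathcal E$ be the event that the first gate follows $\omega$, the second gate is closed before $t_2$, and (9) holds. These three events are independent, so $\Pr(\mathcal E)>0$. The law of the forced process does not depend on $(u,c)$.

Let $Z'(t)$ count the steps before $t$ at which both gates are open and $y_S=y_H$. On $\mathcal E$ we have $Z'(t)=0$ for $t\le t_2$, and $Z'(t)\le\varepsilon t$ afterward. By (8), the regret vector of $\mathcal P_1$ in $\mathcal B(u,c)$ is
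$$L_t(u,c)+(0,3Z'(t))=L_t\big((u,c)-\alpha_tv\big),$$
where $\alpha_t=0$ for $t\le t_2$ and $\alpha_t=3Z'(t)/\kappa_t\in[0,6\varepsilon]$ for $t>t_2$. Thus at every step $\mathcal P_1$ sees a regret vector that arises along $\omega$ in a game $\mathcal A$ with parameters in $V$.

On $\mathcal E$ define
$$\Psi(u,c)=\sum_t\psi_t\big((u,c)-\alpha_tv\big).$$
The $\alpha_t$ do not depend on $(u,c)$, so translation invariance and Claim B.2 give
$$\int_{V'}\Psi\ \le\ \sum_t\int_V\psi_t\ \le\ M\,\mathrm{area}(V).$$
By Tonelli's theorem, there is $(u,c)\in V'$ for which $\Psi(u,c)<\infty$ almost surely on $\mathcal E$.

Now let everyone follow the protocol in $\mathcal B(u,c)$. The probability of a finite history consistent with $\omega_1$ is its probability in the forced process, multiplied by the probabilities of the choices made by $\mathcal P_1$. Summing over such histories and letting their length tend to infinity gives
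$$\Pr\big(y_1(t)=\omega_1(t)\text{ for all }t\big)\ \ge\ \mathbf E\big[I\{\mathcal E\}\,e^{-\Psi(u,c)}\big]\ >\ 0,$$
where the expectation is taken in the forced process. So, with positive probability, $y_1(t)=0$ for all large $t$. No pure equilibrium of $\mathcal B(u,c)$ has $y_1=0$. This contradiction establishes Theorem 5.1. □
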